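\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bsl}{\beta_{\mathrm{sl}}}

\title{A Semidefinite Converse for Two-Receiver Functional Index Coding, Tight for Symmetric Erasure-Type Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In functional index coding, each receiver knows one function of the transmitter's messages and demands another. With two receivers and linear functions the optimal broadcast rate is known, but for nonlinear functions even the ternary AND/OR problem was left open by Sun and Jafar. We give a semidefinite program that bounds the rate of every two-receiver problem from below, with a strong converse. Rates are measured with vanishing error or, equivalently, with zero error and average codeword length. We prove that the bound is the optimal rate of every symmetric problem of erasure type, meaning that the receivers are interchangeable and that all values of a receiver's side information but one determine its demand. The alphabets and the joint distribution are otherwise arbitrary. The same holds under a weaker condition on the cycles of the side information graph. Under this condition alone, without symmetry, the program gives the largest sum rate at which the receivers can also exchange messages over a sufficiently large broadcast link. We solve the AND/OR problem in closed form for every alphabet size; the ternary rate is $4/9$ bit. Finally, we find the optimal rate of an asymmetric erasure-type problem with binary side information and demands, and show that the single-letter scheme that is optimal in the symmetric case does not achieve it.
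\end{abstract}

\section{Introduction}
In a network computation problem, the sinks ask for functions of the source messages \cite{Appu}. Its broadcast counterpart is the \textit{functional index coding problem} \cite{FICP}. Here one transmitter holds all the messages, and every receiver has a \textit{Has-set} and a \textit{Want-set} consisting of functions of them. Extending the equivalence between network coding and index coding \cite{ERL}, Gupta and Rajan \cite{GR} showed that codes for the two problems can be converted into each other when the \textit{Has-sets} are sets of messages. Such a conversion is useful to the extent that functional index coding problems can be solved. For nonlinear functions this is difficult already with two receivers, a case that includes function computation over the butterfly network.

The two-receiver problem was studied by Sun and Jafar \cite{SJ} under the name \textit{computation broadcast}. They gave an entropic converse and proved it tight for linear functions. The linear problem with three receivers was solved in \cite{YJ}. It was also shown in \cite{SJ} that two nonlinear problems can have the same joint entropies and different optimal rates. A tight converse must therefore use more than those entropies. Graph-theoretic bounds for nonlinear demands are given in \cite{RD,Malak}.

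The following example from \cite[Sec.~2.4.4]{SJ} shows how soon the difficulty appears. The messages $Z_1,Z_2$ are independent and uniform over $\{0,1,2\}$. The first receiver knows $Z_1$ and asks whether $(Z_1,Z_2)=(0,0)$. The second knows $Z_2$ and asks whether $(Z_1,Z_2)=(1,1)$. The binary version has optimal rate $1/2$ bit, which meets the entropic converse. For the ternary version that converse gives about $0.306$ bit, and the optimal rate was posed as an open problem. We show that it is $4/9$ bit.

In this example each receiver has just one value of its side information at which it is in doubt about its demand. The same is true whenever a receiver has observed its own file through an erasure channel and wants the missing symbols. We call such problems \textit{erasure-type}, and we solve all the symmetric ones, whatever the correlation among the files and the erasures.

Our method comes from the theory of two-prover games, in which the decoders associated with one codeword form a pair of strategies. Semidefinite bounds that multiply under products go back to Lov\'asz \cite{Lov} and, for games, to Feige and Lov\'asz \cite{FL}. Strategies for repeated games were built from \textit{nonnegative} vectors by Barak \textit{et al.} \cite{BHHRRS}; see also \cite{DS,Amb}. We use logarithmic versions of both ideas. Arbitrary vectors give a converse, and nonnegative vectors give a code. In general there is a gap between the two. We close it for the problems considered here by using the theorem of Berman and Grone \cite{BG} on bipartite completely positive matrices.

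\subsection{Contributions and Organization}
Our results are the following.
\begin{enumerate}
\item In Section~\ref{sec_conv}, we associate a semidefinite program with every two-receiver problem (Definition~\ref{def_theta}). Its value $\theta$ is a lower bound on the rate, and below this rate the probability of correct decoding decays exponentially (Theorem~\ref{thm_conv}).
\item In Section~\ref{sec_ach}, we consider \textit{separated} problems (Definition~\ref{def_sep}), which include all erasure-type problems. For symmetric separated problems, the optimal rate is $\theta$ and a single-letter scheme achieves it. For all separated problems, $\theta$ determines the largest sum rate of additionally exchanged messages once the link is large enough (Theorem~\ref{thm_main}). We then solve the AND/OR problem over every alphabet (Proposition~\ref{prop_andor} and Example~\ref{ex_andor}).
\item In Section~\ref{sec_asym}, we show that symmetry is needed for the optimality of the single-letter scheme. We give a binary erasure-type problem whose optimal rate is $\theta$ and whose single-letter rate is strictly larger (Theorem~\ref{thm_asym}).
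\end{enumerate}
We do not determine the optimal rate of every asymmetric erasure-type problem. Section~\ref{sec_model} describes the model, and Section~\ref{sec_disc} lists the questions that remain.

\section{Network Model}\label{sec_model}
All alphabets are finite. Logarithms are to base two, except for $\ln$, and $h$ is the binary entropy function. The Euclidean length of $u$ is $|u|$. A vector is \textit{nonnegative} if all its coordinates are. We write $M\succeq0$ if $M$ is positive semidefinite.

\subsection{Functional Index Coding}
The transmitter holds a random message vector $Z$. Receiver $R_1$ has $X=H_1(Z)$ and wants $A=W_1(Z)$. Receiver $R_2$ has $Y=H_2(Z)$ and wants $B=W_2(Z)$. All four functions are arbitrary. Put
\begin{align*}
S=(X,A),\qquad T=(Y,B).
\end{align*}
The values taken by $S$ and $T$ with positive probability are called \textit{labels}, and they form sets $\mathcal S$ and $\mathcal T$. The problem $\mathcal I$ is specified by the joint distribution $P$ of $(S,T)$. We write $P_X$ and $P_Y$ for the distributions of the \textit{Has-values}, and discard values of probability zero.

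A code of block length $n$ maps $n$ independent copies $(S^n,T^n)$ to a codeword in a codebook $\mathcal B$. From the codeword, $R_1$ estimates $A^n$ using $X^n$, and $R_2$ estimates $B^n$ using $Y^n$. The \textit{optimal rate} $\beta$ is the infimum of the numbers $R$ for which there are codes with $|\mathcal B|\le2^{nR}$ and error probability tending to zero.

The same number is obtained with zero error and average codeword length, since the transmitter can detect a failure and then send the demands uncoded; compare \cite[Th.~1]{SJ}. The capacity defined in \cite{SJ} is $H(A,B)/\beta$. For the zero-error fixed-length codes of \cite{GR}, $\beta$ is a lower bound on the rate.

We also let the receivers exchange messages through the transmitter. For $k=1,2$, let $M_k$ be uniform on $N_k=\lceil2^{n\rho_k}\rceil$ values and independent of everything else. It is wanted by $R_k$, and is known to the transmitter and to the other receiver. The optimal rate is then denoted by $\beta(\rho_1,\rho_2)$, so that $\beta=\beta(0,0)$.

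\begin{definition}\label{def_sep}
A \textit{Has-value} is \textit{ambiguous} if it belongs to at least two labels. The \textit{side information graph} $\Gamma$ is the bipartite graph on the \textit{Has-values} in which $x$ is joined to $y$ if $\Pr[X=x,Y=y]>0$. The problem is
\begin{enumerate}
\item \textit{erasure-type} if each receiver has at most one ambiguous value;
\item \textit{separated} if no cycle of $\Gamma$ contains two ambiguous values of the same receiver;
\item \textit{symmetric} if, after renaming values, $(X,A,Y,B)$ and $(Y,B,X,A)$ have the same distribution.
\end{enumerate}
\end{definition}

Every erasure-type problem is separated. So is every problem for which $\Gamma$ is a forest.

\subsection{The Single-Letter Scheme}
Call a finite random variable $U$, jointly distributed with $(S,T)$, \textit{admissible} if $H(A|U,X)=H(B|U,Y)=0$. Let
\begin{gather*}
I_1(U)=I(U;S,T|X),\qquad I_2(U)=I(U;S,T|Y),\\
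\bsl=\min_{U\text{ admissible}}\max\{I_1(U),I_2(U)\}.
\end{gather*}
The minimum exists because $U$ can be replaced by the pair of decoding maps that it determines. The following is the usual binning argument \cite{WZ}; see \cite{RD} for its use in function computation.

\begin{lemma}\label{lem_bin}
If $U$ is admissible, then
\begin{align*}
\beta(\rho_1,\rho_2)\le\max\{I_1(U)+\rho_1,\ I_2(U)+\rho_2\}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
Draw $2^{n(I(U;S,T)+\epsilon)}$ independent sequences from the distribution of $U^n$. With high probability one of them is jointly typical with $(S^n,T^n)$. The transmitter broadcasts a random $nR$-bit hash of this sequence together with $M_1$ and $M_2$.

With high probability at most $2^{n(I_1(U)+3\epsilon)}$ of the sequences are jointly typical with $X^n$. Thus $R_1$ recovers the chosen sequence and $M_1$ if $R>I_1(U)+\rho_1+3\epsilon$. It then computes $A^n$ by admissibility. The same holds for $R_2$.
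\end{IEEEproof}

\section{From Functional Index Coding Problem to Semidefinite Program}\label{sec_conv}
In this section the problem $\mathcal I$ is arbitrary.

\begin{definition}\label{def_theta}
A \textit{vector assignment} for $\mathcal I$ consists of vectors $u_s$, $s\in\mathcal S$, and $v_t$, $t\in\mathcal T$, in a Euclidean space, such that
\begin{enumerate}
\item for each $x$, the vectors $u_{x,a}$ are pairwise orthogonal and $\sum_a|u_{x,a}|^2=1$;
\item for each $y$, the vectors $v_{y,b}$ are pairwise orthogonal and $\sum_b|v_{y,b}|^2=1$;
\item $\ip{u_s}{v_t}\ge0$ for all $s$ and $t$.
\end{enumerate}
Its \textit{cost} is $-\E\log\ip{u_S}{v_T}$. The least cost is denoted by $\theta$.
\end{definition}

The conditions are linear in the Gram matrix $G\succeq0$ of the vectors, and the cost is convex in $G$. So $\theta$ is the value of a convex program over matrices of order $|\mathcal S|+|\mathcal T|$.

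The feasible set is compact. It contains a positive definite matrix $G^\circ$ with $G^\circ_{st}>0$ for all $s\in\mathcal S$ and $t\in\mathcal T$: take a feasible diagonal matrix with positive diagonal, and set these entries to a small constant. Hence $\theta$ is finite and attained.

\begin{theorem}\label{thm_conv}
For every two-receiver problem and all $\rho_1,\rho_2\ge0$,
\begin{align}\label{eq_conv}
\beta(\rho_1,\rho_2)\ge\theta+\tfrac12(\rho_1+\rho_2).
\end{align}
At any rate below the right side, the probability that both receivers decode correctly tends to zero exponentially in $n$.
\end{theorem}
\begin{IEEEproof}
A \textit{certificate} is a family of unit vectors $\phi_s$, $s\in\mathcal S$, and $\psi_t$, $t\in\mathcal T$, with the following properties:
\begin{itemize}
\item $\phi_{x,a}\perp\phi_{x',a'}$ whenever $x\ne x'$;
\item $\psi_{y,b}\perp\psi_{y',b'}$ whenever $y\ne y'$;
\item $\ip{\phi_s}{\psi_t}\ge0$, with strict inequality if $P(s,t)>0$.
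\end{itemize}
Its \textit{value} is
\begin{align}\label{eq_kappa}
\kappa=\E\log\frac{\ip{\phi_S}{\psi_T}\sqrt{P_X(X)P_Y(Y)}}{P(S,T)}.
\end{align}
We construct a certificate with $\kappa\ge\theta$. We then prove the theorem with the value of any certificate in place of $\theta$.

\textit{Converting an optimal assignment into a certificate:} Let $G^*$ be an optimal Gram matrix. Put $w_{st}=P(s,t)/G^*_{st}$ on the support of $P$, and $w_{st}=0$ elsewhere. Differentiating the cost along the segment from $G^*$ to any feasible $G$ gives
\begin{align*}
\sum_{s,t}w_{st}G_{st}\le1,
\end{align*}
with equality at $G=G^*$.

Maximizing the left side is a semidefinite program with the strictly feasible point $G^\circ$. Its dual therefore has the same value and attains it \cite{VB}. Explicitly, there are numbers $\lambda_x,\mu_y$ with $\sum_x\lambda_x+\sum_y\mu_y=2$ and a matrix
\begin{align*}
\begin{pmatrix}D&-W\\-W^{\mathsf T}&D'\end{pmatrix}\succeq0,\qquad W_{st}\ge w_{st},
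\end{align*}
of the following form. The diagonal entry of $D$ at $(x,a)$ is $\lambda_x$, and the entries of $D$ between labels with different \textit{Has-values} vanish. The matrix $D'$ has the same form, with $\mu_y$. Every row and column of $W$ is nonzero, so all $\lambda_x$ and $\mu_y$ are positive.

Replacing $-W$ by $W$ preserves positive semidefiniteness. Take vectors with the resulting Gram matrix and normalize them. This gives a certificate with $\ip{\phi_s}{\psi_t}=W_{st}/\sqrt{\lambda_x\mu_y}$. By the log-sum inequality,
\begin{align*}
\kappa&\ge\theta+\tfrac12\E\log\frac{P_X(X)}{\lambda_X}+\tfrac12\E\log\frac{P_Y(Y)}{\mu_Y}\\
&\ge\theta-\tfrac12\log\Big(\sum_x\lambda_x\sum_y\mu_y\Big)\ge\theta.
\end{align*}

\textit{Converting a certificate into a bound on codes:} For sequences of labels, put $\phi_{s^n}=\phi_{s_1}\otimes\cdots\otimes\phi_{s_n}$ and define $\psi_{t^n}$ likewise. Let
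\begin{align*}
K(s^n,t^n)=\ip{\phi_{s^n}}{\psi_{t^n}}\sqrt{P_X^n(x^n)P_Y^n(y^n)}\ge0.
\end{align*}

Fix a code, a codeword $c$, and message values $m=(m_1,m_2)$. Let $F_{c,m}$ be the set of $s^n=(x^n,a^n)\in\mathcal S^n$ such that $R_1$ outputs $(a^n,m_1)$ on input $(c,x^n,m_2)$. Define $F'_{c,m}\subseteq\mathcal T^n$ in the same way for $R_2$. Distinct members of $F_{c,m}$ have distinct $x^n$, so their vectors are orthogonal. Therefore
\begin{align*}
\Big|\sum_{s^n\in F_{c,m}}\sqrt{P_X^n(x^n)}\,\phi_{s^n}\Big|^2
=\sum_{s^n\in F_{c,m}}P_X^n(x^n).
\end{align*}
Call this number $\alpha_{c,m}$, and let $\alpha'_{c,m}$ be its analogue for $R_2$. A decoder has only one output on each input, so $\sum_{m_1}\alpha_{c,m}\le1$ and $\sum_{m_2}\alpha'_{c,m}\le1$. Two applications of the Cauchy--Schwarz inequality give
\begin{align}\label{eq_rect}
\sum_m\sum_{F_{c,m}\times F'_{c,m}}K
\le\sum_m\sqrt{\alpha_{c,m}\alpha'_{c,m}}\le\sqrt{N_1N_2}.
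\end{align}

The random variable $\log(K/P^n)(S^n,T^n)$ is a sum of $n$ independent bounded terms of mean $\kappa$. For $\epsilon>0$, we thus have $P^n\le2^{-n(\kappa-\epsilon)}K$ outside an event of exponentially small probability. Correct decoding requires $(s^n,t^n)\in F_{c,m}\times F'_{c,m}$ for some $c$. By \eqref{eq_rect}, its probability is at most
\begin{align*}
2^{-\Omega(n)}+\frac{|\mathcal B|\,2^{-n(\kappa-\epsilon)}}{\sqrt{N_1N_2}}.
\end{align*}
If the rate is below $\kappa+(\rho_1+\rho_2)/2$ and $\epsilon$ is small, this is exponentially small.
\end{IEEEproof}

\begin{remark}
The converse of \cite[Th.~2]{SJ} is $\beta\ge\max\{L_1,L_2\}$, where $L_1=H(A|X)+H(B|A,X,Y)$ and $L_2$ is obtained by interchanging the receivers. We always have $\theta\ge(L_1+L_2)/2$, so Theorem~\ref{thm_conv} is at least as strong for symmetric problems.

To see this, write $\ip{u_s}{v_t}=|u_s||v_t|C_{st}$. Gibbs' inequality gives $-\E\log|u_S|^2\ge H(A|X)$ and $-\E\log|v_T|^2\ge H(B|Y)$. Now condition on $(X,Y)=(x,y)$, and let $p$ be the distribution of $(A,B)$. The corresponding block of $C$ has norm at most one, so $\sum_{a,b}C_{ab}\sqrt{p(a)p(b)}\le1$. Jensen's inequality then gives $-2\E_p\log C_{AB}\ge H_p(A|B)+H_p(B|A)$.
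\end{remark}

\section{From Semidefinite Program to Functional Index Code}\label{sec_ach}
We now show that, for a separated problem, an optimal vector assignment can be turned into a code without loss.

\begin{theorem}\label{thm_main}
Let $\mathcal I$ be separated; for instance, let it be erasure-type.
\begin{enumerate}[a)]
\item We have $2\theta=\min_U\{I_1(U)+I_2(U)\}$, where $U$ ranges over admissible variables.
\item If $U$ attains this minimum and $\rho_1-\rho_2=I_2(U)-I_1(U)$, then equality holds in \eqref{eq_conv}. Hence, for every broadcast rate $R>\max\{I_1(U),I_2(U)\}$, the supremum of the achievable sums $\rho_1+\rho_2$ is $2(R-\theta)$.
\item If $\mathcal I$ is also symmetric, then $\beta=\bsl=\theta$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Take an optimal assignment. Its cost is finite, so none of its vectors is zero. We first replace it by an assignment of nonnegative vectors without increasing the cost.

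Decompose $\Gamma$ into \textit{blocks}, that is, bridges and maximal $2$-connected subgraphs. Every edge belongs to exactly one block. Any two vertices of a $2$-connected graph lie on a common cycle. Each block therefore contains at most one ambiguous value of each receiver.

\textit{Making the vectors of one block nonnegative:} Let $x_0$ and $y_0$ be the ambiguous values in the block, and put
\begin{align*}
f_a=\frac{u_{x_0,a}}{|u_{x_0,a}|},\quad g_b=\frac{v_{y_0,b}}{|v_{y_0,b}|},\quad C_{ab}=\ip{f_a}{g_b}\ge0.
\end{align*}
If either value does not exist, the corresponding family is empty. Each family is orthonormal. Their joint Gram matrix is thus $I+N$, where
\begin{align*}
N=\begin{pmatrix}0&C\\C^{\mathsf T}&0\end{pmatrix}.
\end{align*}
By \cite{BG}, this is also the Gram matrix of nonnegative vectors. We include the short argument.

The spectrum of $N$ is symmetric about zero and $I+N\succeq0$, so the spectral radius of $N$ is at most one. The Perron--Frobenius theorem, applied to each irreducible component, gives a positive vector $z$ with $Nz\le z$. Introduce one coordinate for every pair $(a,b)$. In this coordinate, put
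\begin{align*}
f'_a(a,b)=\sqrt{C_{ab}z_b/z_a},\qquad g'_b(a,b)=\sqrt{C_{ab}z_a/z_b},
\end{align*}
and let all the other vectors vanish. The off-diagonal inner products are then those of $I+N$. The squared lengths are $(Nz)_a/z_a$ and $(Nz)_b/z_b$, which are at most one. Adding a private coordinate for each vector makes them equal to one.

The map $f_a\mapsto f'_a$, $g_b\mapsto g'_b$ preserves inner products. After further coordinates are added, it extends to a linear isometry defined on the whole original space. Apply this isometry to all the vectors of the block, and then replace every coordinate by its absolute value.

The vectors belonging to $x_0$ and $y_0$ are already nonnegative, so they remain orthogonal. Every other vertex of the block has a single label and is subject to no orthogonality condition. Taking absolute values preserves lengths and does not decrease inner products. We have thus obtained nonnegative vectors for the block that satisfy Definition~\ref{def_theta}, with the original lengths and with no $\ip{u_s}{v_t}$ decreased.

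\textit{Joining the blocks:} Order the blocks so that each meets the union of its predecessors in at most one vertex. Suppose that this union has been given nonnegative vectors in $\mathbb R^{\Omega_1}$, and the next block nonnegative vectors in $\mathbb R^{\Omega_2}$. If they have no common vertex, use the orthogonal direct sum.

Otherwise, let $p_a\in\mathbb R^{\Omega_1}$ and $q_a\in\mathbb R^{\Omega_2}$ be the two vectors given to label $a$ of the common vertex. Then $|p_a|=|q_a|>0$. The $p_a$ have disjoint supports, since they are nonnegative and orthogonal, and so do the $q_a$. Define linear maps $J_1,J_2$ into
\begin{align*}
(\mathbb R^{\Omega_1}\otimes\mathbb R^{\Omega_2})\oplus\mathbb R^{\Omega_1}\oplus\mathbb R^{\Omega_2}
\end{align*}
on the standard basis vectors by
\begin{align*}
J_1e_\omega&=e_\omega\otimes q_a/|q_a|&&\text{if }\omega\in\operatorname{supp}p_a,\\
J_2e_\omega&=p_a/|p_a|\otimes e_\omega&&\text{if }\omega\in\operatorname{supp}q_a.
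\end{align*}
Each remaining basis vector is sent to its own copy. Both maps are isometries that preserve nonnegativity, and $J_1p_a=J_2q_a$. They therefore join the two families without changing the inner products within either.

The cost involves only pairs of labels that lie over an edge of $\Gamma$. After all blocks are joined, we have a nonnegative assignment, in some $\mathbb R^\Omega$, of cost at most $\theta$.

\textit{Converting the nonnegative assignment into a code:} Define $U$, with values in $\Omega$, by
\begin{align}\label{eq_U}
\Pr[U=\omega|S=s,T=t]=Q(\omega|s,t)=\frac{u_s(\omega)v_t(\omega)}{\ip{u_s}{v_t}}.
\end{align}
For fixed $x$ the vectors $u_{x,a}$ have disjoint supports, so $U$ and $X$ determine $A$. Likewise $U$ and $Y$ determine $B$. Thus $U$ is admissible.

The function $\omega\mapsto\sum_au_{x,a}(\omega)^2$ is a probability distribution for each $x$. Its value at $(X,U)$ is $u_S(U)^2$ almost surely. Gibbs' inequality, and the same argument for $R_2$, give
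\begin{align*}
I_1(U)\le\E\log\frac{Q(U|S,T)}{u_S(U)^2},\quad
I_2(U)\le\E\log\frac{Q(U|S,T)}{v_T(U)^2}.
\end{align*}
By \eqref{eq_U}, the right sides add up to $-2\E\log\ip{u_S}{v_T}\le2\theta$.

Conversely, let $U$ be any admissible variable, and choose $\rho_1,\rho_2\ge0$ with $I_1(U)+\rho_1=I_2(U)+\rho_2$. Theorem~\ref{thm_conv} and Lemma~\ref{lem_bin} yield
\begin{align*}
2\theta\le2\beta(\rho_1,\rho_2)-\rho_1-\rho_2\le I_1(U)+I_2(U).
\end{align*}
This proves a) and b).

For c), let $U$ attain the minimum, and let $U'$ be obtained from it by interchanging the receivers. Toss an independent fair coin, and let $U''$ consist of the outcome together with $U$ or $U'$ accordingly. Then $I_1(U'')=I_2(U'')=\theta$. Hence $\theta\le\beta\le\bsl\le\theta$.
\end{IEEEproof}

\begin{remark}
Suppose that the \textit{Has-sets} are sets of messages. The code conversions of \cite[Prop.~1]{GR} act on each realization of the messages separately, so they also apply to block codes with errors. Theorem~\ref{thm_main}(c) then gives the least bottleneck capacity needed for reliable computation in the two-sink network constructed there.
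\end{remark}

\begin{remark}
For problems that are not separated, passing to nonnegative vectors can increase the cost. The CHSH game gives an example; compare \cite{BHHRRS,Amb}. Let $X,Y,A$ be independent uniform bits and let $B=A\oplus XY$. Take unit vectors $\xi_x,\eta_y$ orthogonal to a unit vector $e$, with $\ip{\xi_x}{\eta_y}=(-1)^{xy}/\sqrt2$. The vectors $(e+(-1)^a\xi_x)/2$ and $(e+(-1)^b\eta_y)/2$ have cost $\log(8/(2+\sqrt2))<1.23$.

On the other hand, the support of $P$ is a cycle through the eight labels. In a nonnegative assignment, each coordinate is used by at most four labels. These induce a union of paths with spectral radius at most $\varphi=(1+\sqrt5)/2$. So the eight inner products add up to at most $2\varphi$, and the cost is at least $\log(4/\varphi)>1.30$.
\end{remark}

We next evaluate the optimal rate for a family that contains the AND/OR problem.

\begin{proposition}\label{prop_andor}
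Let $X$ and $Y$ be independent, each taking the values $1,2,3$ with positive probabilities $p,q,r$. Let $A$ be the indicator of $(X,Y)=(1,2)$, and $B$ that of $(Y,X)=(1,2)$. With $\sigma=pq+qr+rp$,
\begin{multline}\label{eq_closed}
\beta=p\,h(q)+pq\log\frac{(1-p)(1-q)}{\sigma}\\
+qr\log\frac{(1-q)(1-r)}{\sigma}+rp\log\frac{(1-r)(1-p)}{\sigma}.
\end{multline}
\end{proposition}
\begin{IEEEproof}
Number the labels of either receiver $1,2,3,4$ in the order $(1,0),(3,0),(2,0),(1,1)$. Then
\begin{align*}
P=\begin{pmatrix}p^2&pr&0&0\\pr&r^2&qr&0\\0&qr&q^2&pq\\0&0&pq&0\end{pmatrix},
\end{align*}
with row sums $\pi=(p(1-q),r,q,pq)$.

\textit{The assignment:} Let $\gamma_1,\gamma_2,\gamma_3$ be the acute angles with tangents $q/\sqrt\sigma$, $p/\sqrt\sigma$ and $r/\sqrt\sigma$. The pairwise products of these tangents add up to one, so the angles add up to a right angle. Since $\sigma+q^2=(1-p)(1-r)$, we have
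\begin{align}\label{eq_cos}
\cos^2\gamma_1=\frac{\sigma}{(1-p)(1-r)}.
\end{align}
The same formula holds for $\gamma_2$ and $\gamma_3$ with denominators $(1-q)(1-r)$ and $(1-p)(1-q)$. Moreover,
\begin{align}\label{eq_tau}
P_{k,k+1}\tan\gamma_k=\tau:=pqr/\sqrt\sigma,\qquad k=1,2,3.
\end{align}

Let $n_1=(1,0)$, $n_2$, $n_3$ and $n_4=(0,1)$ be unit vectors in the plane with consecutive angles $\gamma_1,\gamma_2,\gamma_3$. Put $u_k=v_k=\ell_kn_k$, where $(\ell_k^2)=(1-q,1,1,q)$. By \eqref{eq_cos}, the cost of this assignment is the right side of \eqref{eq_closed}. By Theorem~\ref{thm_main}(c), it is an upper bound on $\beta$.

\textit{The certificate:} Put $W_{kl}=P_{kl}/\ip{n_k}{n_l}$ on the support of $P$, and $W_{kl}=0$ elsewhere. Let $D$ have diagonal $\pi$, with $D_{14}=D_{41}=\tau$ and all other entries zero. We claim that $D-W\succeq0$ and $D+W\succeq0$.

For each $k$ we have $\sum_l(D-W)_{kl}n_l=0$. Indeed, the component along $n_k$ is $\pi_k-\sum_lP_{kl}=0$. The perpendicular component consists of two opposite terms, each of size $\tau$ by \eqref{eq_tau}. Thus the two coordinates of $(n_1,\ldots,n_4)$ give two kernel vectors of $D-W$. Subtracting a combination of them reduces any vector to one supported on labels $2$ and $3$. The corresponding submatrix has positive diagonal and determinant
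\begin{align*}
qr(1-q)(1-r)(1-qr/\sigma)>0.
\end{align*}
Hence $D-W\succeq0$.

For $M=D+W$, take the positive vector
\begin{align*}
z=\Big(q,\ \frac{2pq(1-p)\cos\gamma_1}{r},\ p\sqrt{\frac{1-p}{1-q}},\ \sqrt\sigma\Big).
\end{align*}
By \eqref{eq_cos}, the inequalities $M_{kk}z_k\ge\sum_{l\ne k}M_{kl}z_l$ for $k=1,2,3,4$ reduce, in this order, to
\begin{gather*}
1\ge1-p,\qquad(1+r)\sigma\ge r(1-r),\\
1+q\ge(1+2q)(1-q),\qquad\sigma\ge p(1-p)+qr.
\end{gather*}
All four hold, the last with equality. So $(z_kM_{kl}z_l)$ is diagonally dominant, and $M\succeq0$.

It follows that $\left(\begin{smallmatrix}D&W\\W&D\end{smallmatrix}\right)$ is a Gram matrix. Labels $1$ and $4$ have the same \textit{Has-value}, so the normalized vectors form a certificate. If label $k$ has \textit{Has-value} $x$, then $\pi_k=P_X(x)\ell_k^2$. The ratio in \eqref{eq_kappa} is therefore $1/\ip{u_S}{v_T}$, and the value of the certificate equals the cost found above. By the proof of Theorem~\ref{thm_conv}, this value is a lower bound on $\beta$.
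\end{IEEEproof}

\begin{example}\label{ex_andor}
Let $Z_1,Z_2$ be independent and uniform over $\{0,\ldots,m-1\}$, with $m\ge3$. Receiver $R_1$ knows $Z_1$ and asks whether both messages are $0$. Receiver $R_2$ knows $Z_2$ and asks whether both are $1$.

Let $X=1,2$ for $Z_1=0,1$, let $Y=1,2$ for $Z_2=1,0$, and merge all other values into $3$. Merging does not change the rate. Indeed, $Z_1,Z_2$ can be generated from $X,Y$ using independent random indices, and these indices can be fixed at values for which the error probability is at most its average.

Proposition~\ref{prop_andor} with $p=q=1/m$ now gives
\begin{multline*}
\beta=\frac1mh\Big(\frac1m\Big)+\frac1{m^2}\log\frac{(m-1)^2}{2m-3}\\
+\frac{2(m-2)}{m^2}\log\frac{2m-2}{2m-3}.
\end{multline*}
For $m=3$ this is
\begin{align*}
\beta=\tfrac13h(\tfrac13)+\tfrac13\log\tfrac43=\tfrac49.
\end{align*}
The capacity, in the normalization of \cite{SJ}, is $(9\log9-7\log7)/4\approx2.219$. Here all three angles are $30^\circ$, and \eqref{eq_U} gives the binary variable in Table~\ref{tab_U}. \hfill$\square$
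\end{example}

\begin{table}[h]
\caption{$\Pr[U=1|Z_1,Z_2]$ for the ternary AND/OR problem}
\label{tab_U}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}\hline
&$Z_2=0$&$Z_2=1$&$Z_2=2$\\ \hline\hline
$Z_1=0$&$1$&$0$&$0$\\ \hline
$Z_1=1$&$3/4$&$1$&$1/2$\\ \hline
$Z_1=2$&$1/2$&$0$&$1/4$\\ \hline
\end{tabular}
\end{table}

\section{From Symmetric to Asymmetric Problems}\label{sec_asym}
For a separated problem, Theorems~\ref{thm_conv} and~\ref{thm_main} show that coding over several letters cannot reduce the least value of $I_1+I_2$ per letter. It can, however, divide this sum between the receivers in a way that no single-letter variable does. Consider the erasure-type problem in Table~\ref{tab_P}. Each receiver has two \textit{Has-values}. The ambiguous one has labels $0$ and $1$, named after the demand. The other has the single label $*$, with demand $0$.

\begin{table}[h]
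\caption{The numbers $1513\,P(s,t)$}
\label{tab_P}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}\hline
&$t=0$&$t=1$&$t=*$\\ \hline\hline
$s=0$&$729$&$0$&$0$\\ \hline
$s=1$&$144$&$36$&$84$\\ \hline
$s=*$&$216$&$126$&$178$\\ \hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm_asym}
For the problem in Table~\ref{tab_P}, we have $\beta=\theta<\bsl$. The optimal rate is the value \eqref{eq_kappa} of the certificate obtained by normalizing the vectors
\begin{align*}
\Phi_0&=(3,3,3),&\Phi_1&=(4,4,1),&\Phi_*&=(1,-1,0),\\
\Psi_0&=(4,1,4),&\Psi_1&=(6,-3,6),&\Psi_*&=(1,0,-1).
\end{align*}
\end{theorem}
\begin{IEEEproof}
We have $\Phi_*\perp\Phi_0,\Phi_1$ and $\Psi_*\perp\Psi_0,\Psi_1$, and
\begin{align*}
\big(\ip{\Phi_s}{\Psi_t}\big)=\begin{pmatrix}27&27&0\\24&18&3\\3&9&1\end{pmatrix}.
\end{align*}
So the normalized vectors $\phi_s,\psi_t$ form a certificate. Let $\kappa$ be its value. By \eqref{eq_kappa},
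\begin{align}\label{eq_k2}
\kappa=\E\log\ip{\phi_S}{\psi_T}+\tfrac12H(S,T|X)+\tfrac12H(S,T|Y).
\end{align}

\textit{The equality case:} Call a distribution $Q$ on $(\mathcal S\times\mathcal T)^k$ \textit{decodable} if, on its support, $X^k$ determines $S^k$ and $Y^k$ determines $T^k$. In this paragraph $s$ and $t$ denote sequences of length $k$, with the corresponding tensor product vectors. For decodable $Q$, put
\begin{align*}
d(Q)=\sum_{s,t}Q(s,t)\log\frac{Q(s,t)}{\ip{\phi_s}{\psi_t}\sqrt{Q(s)Q(t)}}.
\end{align*}
The denominators are nonnegative. They add up to the inner product of the unit vectors $\sum_s\sqrt{Q(s)}\phi_s$ and $\sum_t\sqrt{Q(t)}\psi_t$. Hence $d(Q)\ge0$. Equality holds exactly when these vectors coincide and every $Q(s,t)$ equals its denominator.

Equivalently, $d(Q)=0$ if and only if there is an identity
\begin{align}\label{eq_id}
\sum_sf(s)\Phi_s=\sum_tg(t)\Psi_t=\zeta\ne0
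\end{align}
such that $Q(s,t)=f(s)g(t)\ip{\Phi_s}{\Psi_t}/|\zeta|^2$. Here $f,g\ge0$, and each of them uses at most one label sequence for each sequence of \textit{Has-values}. Taking inner products of \eqref{eq_id} with $\Phi_s$ and $\Psi_t$ shows that the marginals of such a $Q$ are
\begin{align}\label{eq_marg}
Q(s)=\frac{f(s)^2|\Phi_s|^2}{|\zeta|^2},\qquad Q(t)=\frac{g(t)^2|\Psi_t|^2}{|\zeta|^2}.
\end{align}
We will also use the expansion
\begin{multline}\label{eq_d}
d(Q)=-\E_Q\log\ip{\phi_{S^k}}{\psi_{T^k}}\\
-\tfrac12H_Q(S^k,T^k|X^k)-\tfrac12H_Q(S^k,T^k|Y^k).
\end{multline}

\textit{Single-letter variables:} Let $U$ be admissible, and let $Q_U$ be the conditional distribution of $(S,T)$ given $U$. It is decodable. By \eqref{eq_k2} and \eqref{eq_d},
\begin{align}\label{eq_sum}
\tfrac12\big(I_1(U)+I_2(U)\big)=\kappa+\E\,d(Q_U).
\end{align}
For $a,b\in\{0,1\}$, the planes $\operatorname{span}(\Phi_a,\Phi_*)$ and $\operatorname{span}(\Psi_b,\Psi_*)$ are distinct. Up to scaling, there are thus exactly four identities \eqref{eq_id} with $k=1$:
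\begin{align*}
\Phi_0+2\Phi_*&=\Psi_0+\Psi_*,&\Phi_0+6\Phi_*&=\Psi_1+3\Psi_*,\\
\Phi_1+3\Phi_*&=\Psi_0+3\Psi_*,&\Phi_1+7\Phi_*&=\Psi_1+5\Psi_*.
\end{align*}
Denote their distributions by $Q_{ab}$. Only $Q_{ab}$ gives positive probability to $(s,t)=(a,b)$, so $P$ is a mixture of them in at most one way. Substitution shows that
\begin{align*}
1513\,P=945\,Q_{00}+306\,Q_{10}+262\,Q_{11}.
\end{align*}
This mixture defines an admissible variable with $I_1+I_2=2\kappa$. By \eqref{eq_sum} and Theorem~\ref{thm_main}(a), we get $\theta=\kappa$. Every admissible $U$ with $I_1(U)+I_2(U)=2\theta$ induces this same mixture.

By \eqref{eq_marg}, the distributions of $X$ under $Q_{00},Q_{10},Q_{11}$ are proportional to $(27,8)$, $(33,18)$, $(33,98)$. Those of $Y$ are proportional to $(33,2)$, $(33,18)$, $(81,50)$. Write $L(w)=w\ln w$ and $c=1513\ln2$. For every such $U$,
\begin{align*}
&c\,[H(X|U)-H(Y|U)]\\
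&\quad=27[L(33)+L(2)-L(27)-L(8)]\\
&\qquad+2[L(81)+L(50)-L(33)-L(98)]=274.67\ldots,
\end{align*}
whereas
\begin{align*}
&c\,[H(X)-H(Y)]\\
&\quad=L(1251)+L(262)-L(993)-L(520)=276.24\ldots.
\end{align*}
Since
\begin{multline}\label{eq_diff}
I_1(U)-I_2(U)=H(X|U)-H(Y|U)\\-H(X)+H(Y),
\end{multline}
it follows that $I_1(U)<\theta<I_2(U)$. No admissible variable therefore has $\max\{I_1,I_2\}\le\theta$. The minimum defining $\bsl$ is attained, so $\bsl>\theta$.

\textit{A two-letter identity:} Writing tensor products by juxtaposition, we have
\begin{multline*}
\Phi_0\Phi_0+2\Phi_1\Phi_*+2\Phi_*\Phi_1+8\Phi_*\Phi_*\\
=\Psi_0\Psi_0+\Psi_1\Psi_*+\Psi_*\Psi_1+5\Psi_*\Psi_*.
\end{multline*}
Both sides equal the matrix with rows $(33,1,11)$, $(1,1,7)$, $(11,7,9)$, whose squared length is $1513$. Let $Q$ be the corresponding decodable distribution, so that $d(Q)=0$. Summing out either letter gives exactly Table~\ref{tab_P}. Put
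\begin{align*}
J_1&=H(S,T|X)-\tfrac12H_Q(S^2,T^2|X^2),\\
J_2&=H(S,T|Y)-\tfrac12H_Q(S^2,T^2|Y^2).
\end{align*}
By \eqref{eq_k2} and \eqref{eq_d}, we have $J_1+J_2=2\theta$.

By \eqref{eq_marg}, the distributions of $X^2$ and $Y^2$ under $Q$ are proportional to $(729,264,264,256)$ and $(1089,162,162,100)$. Hence
\begin{align*}
\tfrac c2\,[H_Q(X^2)-H_Q(Y^2)]=277.64\ldots,
\end{align*}
which exceeds $c\,[H(X)-H(Y)]$. As in \eqref{eq_diff}, this gives $J_1>\theta>J_2$.

\textit{Converting the identity into a code:} Let $n=2N$, where $N$ is a multiple of $1513$. Let $V$ be uniform over the sequences of $N$ pairs of letters with empirical distribution exactly $Q$. As a sequence of $n$ letters, $V$ has empirical distribution $P$.

Let $\Pi$ be an independent uniform permutation of the $n$ positions. Then $\Pi(V)$ is uniform on the type class of $P$. Regard $\Pi(V)$ as the source. The variable $\Pi$ is admissible for it, because $\Pi$ identifies the pairs and $Q$ is decodable. The standard estimates for the sizes of type classes give
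\begin{align*}
I_1(\Pi)&=nH(S,T|X)-NH_Q(S^2,T^2|X^2)+O(\log n)\\
&=nJ_1+O(\log n),
\end{align*}
and likewise $I_2(\Pi)=nJ_2+O(\log n)$.

Now take $n+\lceil n^{2/3}\rceil$ independent letters from $P$. With probability tending to one, some $n$ positions have empirical distribution exactly $P$. Choose such a set of positions uniformly. Let $U_0$ record the other positions and their letters, or the whole sequence if there is no such set. Then $H(U_0)=o(n)$.

Given $U_0$, the retained sequence is uniform on the type class of $P$. Generate $\Pi$ from it using the conditional distribution above, and let $\Pi$ be constant if nothing is retained. Then $(U_0,\Pi)$ is admissible for the block of independent letters. Its two conditional informations are at most $nJ_1+o(n)$ and $nJ_2+o(n)$.

The point $(\theta,\theta)$ lies on the segment from $(J_1,J_2)$ to the single-letter pair $(I_1(U),I_2(U))$. Use the two constructions on independent blocks in the corresponding proportions, and apply Lemma~\ref{lem_bin} to the concatenated block. This gives $\beta\le\theta$. Theorem~\ref{thm_conv} gives the reverse inequality.
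\end{IEEEproof}

\section{Discussion}\label{sec_disc}
We have bounded the rate of every two-receiver functional index coding problem by a semidefinite program. The bound is the optimal rate for symmetric separated problems, and in particular for all symmetric erasure-type problems. Both the \textit{Has-sets} and the \textit{Want-sets} may contain nonlinear functions. This settles the AND/OR problem of \cite{SJ}.

For asymmetric separated problems, we have found the supporting line of slope $-1$ for the region of exchanged message rates, but not the whole region. Theorem~\ref{thm_asym} shows that single-letter variables do not even give all the achievable points on that line. It would be interesting to describe these points, which leads to the study of the identities \eqref{eq_id} for large $k$. The zero-error fixed-length rate of \cite{GR}, for which our results give only lower bounds, and erasure-type problems with three or more receivers also remain to be determined.

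\begin{thebibliography}{99}
\bibitem{Appu} R. Appuswamy, M. Franceschetti, N. Karamchandani, and K. Zeger, ``Network coding for computing: Cut-set bounds,'' \textit{IEEE Trans. Inf. Theory}, vol.~57, no.~2, 2011.
\bibitem{FICP} A. Gupta and B. S. Rajan, ``Error-correcting functional index codes, generalized exclusive laws and graph coloring,'' in \textit{Proc. IEEE ICC}, 2016.
\bibitem{ERL} M. Effros, S. El Rouayheb, and M. Langberg, ``An equivalence between network coding and index coding,'' \textit{IEEE Trans. Inf. Theory}, vol.~61, no.~5, 2015.
\bibitem{GR} A. Gupta and B. S. Rajan, ``A relation between network computation and functional index coding problems,'' arXiv:1603.05365, 2016.
\bibitem{SJ} H. Sun and S. A. Jafar, ``On the capacity of computation broadcast,'' arXiv:1903.07597, 2019.
\bibitem{YJ} Y. Yao and S. A. Jafar, ``The capacity of 3 user linear computation broadcast,'' arXiv:2206.10049, 2022.
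\bibitem{RD} J. Ravi and B. K. Dey, ``Function computation through a bidirectional relay,'' \textit{IEEE Trans. Inf. Theory}, vol.~65, no.~2, 2019.
\bibitem{Malak} D. Malak, Vijith Kumar K. P., and M. R. Deylam Salehi, ``Graph-theoretic bounds for non-linear function computation broadcast,'' arXiv:2610.08202, 2026.
\bibitem{Lov} L. Lov\'asz, ``On the Shannon capacity of a graph,'' \textit{IEEE Trans. Inf. Theory}, vol.~25, no.~1, 1979.
\bibitem{FL} U. Feige and L. Lov\'asz, ``Two-prover one-round proof systems: Their power and their problems,'' in \textit{Proc. ACM STOC}, 1992.
\bibitem{BHHRRS} B. Barak, M. Hardt, I. Haviv, A. Rao, O. Regev, and D. Steurer, ``Rounding parallel repetitions of unique games,'' in \textit{Proc. IEEE FOCS}, 2008.
\bibitem{DS} I. Dinur and D. Steurer, ``Analytical approach to parallel repetition,'' in \textit{Proc. ACM STOC}, 2014.
\bibitem{Amb} A. Ambainis, ``Optimal bounds on the classical value of the repeated CHSH game,'' arXiv:2608.16439, 2026.
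\bibitem{BG} A. Berman and R. Grone, ``Bipartite completely positive matrices,'' \textit{Math. Proc. Cambridge Philos. Soc.}, vol.~103, 1988.
\bibitem{WZ} A. D. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \textit{IEEE Trans. Inf. Theory}, vol.~22, no.~1, 1976.
\bibitem{VB} L. Vandenberghe and S. Boyd, ``Semidefinite programming,'' \textit{SIAM Rev.}, vol.~38, no.~1, 1996.
\end{thebibliography}
\end{document}
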